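\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amssymb}
\usepackage{amsmath}
\journalname{}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{The query complexity of Lipschitz quasiequilibrium problems with a known fixed point set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theorem of Castellani, Giuli and Pappalardo locates a solution of a quasiequilibrium problem either among the solutions of an equilibrium problem or on the boundary of the fixed point set of the constraint map.
We determine how much a solution method can gain from this information.
The domain is a cube of fixed dimension $n\ge2$, the data are Lipschitz and convex in the usual sense, and the fixed point set lies in a smaller concentric cube.
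The method knows the bifunction and the fixed point set, and it pays only for evaluations of the constraint map.
If an error $\varepsilon$ is allowed both in the constraint and in the inequality, the optimal cost has the order of the $(n-1)$-dimensional content of the fixed point set at scale $\varepsilon$.
Hence the cost $\varepsilon^{1-n}$, attainable without any location, can be lowered if and only if the boundary has zero $(n-1)$-dimensional measure.
If the constraint must hold exactly, $n\ge3$, the fixed point set is a convex body around the origin and each constraint set contains a ball of radius $r$, the optimal cost has order $\min\{\varepsilon^{1-n},(r\varepsilon)^{2-n}\}$ for small $r$ and $\varepsilon$.
The lower bounds hold for randomized methods and for a single linear bifunction.
\end{abstract}

\section{Introduction}

The Ky Fan minimax inequality \cite{Fa72} gives a solution of an equilibrium problem on a compact convex set.
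In a quasiequilibrium problem the constraint set $K(x)$ moves with the point $x$, and the feasible points are the fixed points of $K$.
Existence results for lower semicontinuous $K$ with a closed fixed point set were obtained in \cite{Cu95} and \cite{CaGiPa18}.
The second paper also locates a solution: either some fixed point of $K$ solves the equilibrium problem on the whole domain, or there is a solution on the boundary of the fixed point set.
Its authors conclude by suggesting that this alternative be exploited in solution methods.

The natural benchmark for such methods is the computation of Brouwer fixed points.
Lower bounds on the number of evaluations of a Lipschitz map on an $n$-dimensional cube go back to \cite{HiPaVa89}.
For fixed $n\ge2$ and accuracy $\varepsilon$ the optimal order is $\varepsilon^{1-n}$, as proved in \cite{ChDe08} for deterministic methods and in \cite{ChTe07} for randomized ones.
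PPAD-completeness results for Kakutani fixed points and quasivariational inequalities are given in \cite{PaVlZa23,KaSa24}.
These results do not give the number of evaluations needed when the fixed point set of $K$ is prescribed and disclosed.
Since the boundary of a convex body has dimension $n-1$, one could expect the location to reduce the cost to $\varepsilon^{2-n}$.

The purpose of this paper is to measure the actual gain, for Lipschitz data and bifunctions which are convex in the second variable.
When a violation $\varepsilon$ of the constraint is tolerated, we find the optimal cost for every compact fixed point set contained in a given inner cube, up to factors depending only on $n$ (Theorem \ref{th:content}).
If this set has an interior point, nothing is gained, and an exhaustive search of the boundary of a convex body is optimal.
The same proof extends the bounds of \cite{ChDe08,ChTe07}, in fixed dimension, to Brouwer fixed points which are known to lie in an arbitrary compact set.

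A gain does appear under a quantitative form of the assumption, used in \cite{Cu95,CaGiPa18}, that the sets $K(x)$ have full dimension.
Suppose that they contain balls of radius $r$, that $n\geq 3$ and that the fixed point set is a convex body around the origin.
Then the cost of a feasible $\varepsilon$-solution has order $\min\{\varepsilon^{1-n},(r\varepsilon)^{2-n}\}$ (Theorem \ref{th:radius}).
Thus exactly one dimension is saved for fixed small $r$, and the saving is already lost when $r$ has order $\varepsilon^{1/(n-2)}$.

Section 2 collects the topological and combinatorial tools.
In Section 3 we describe the model, construct vector fields with a hidden zero, and prove the two theorems.

\section{Basic concepts}

We use the maximum norm throughout, so that balls are cubes, and we put $B:=[-1,1]^n$.
Lipschitz continuity of set-valued maps refers to the Hausdorff distance.
If $X\subseteq\R^n$ is compact and convex and $0\le\eta\le\rho$, a comparison of support functions gives
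\begin{equation}\label{eq:cancel}
y+\rho B\subseteq X+\eta B\quad\Rightarrow\quad y+(\rho-\eta)B\subseteq X.
\end{equation}

We use the Brouwer degree and its extension to upper semicontinuous maps with nonempty compact convex values \cite{CeLa69}.
The extension has the usual normalization, existence, additivity and homotopy properties.
We also need the following classical result (see \cite{Mi65}).
\vskip.3truecm
\noindent{\bf Hopf Theorem.}
\emph{\ Let $Q\subseteq\R^k$ be a cube, $k\ge2$. A continuous map $\partial Q\to\R^k\setminus\{0\}$ of degree zero has a continuous extension $Q\to\R^k\setminus\{0\}$.}
\vskip.3truecm
By smoothing, the extension can be taken Lipschitz if the given map is Lipschitz.
Moreover, the degree of such a map can be changed by any prescribed integer through a Lipschitz modification in the relative interior of one facet.

The content of a nonempty compact set $D\subseteq\R^n$ at scale $\varepsilon$ is
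$$H_\varepsilon(D):=\inf\sum_i(\ell_i/\varepsilon)^{n-1},$$
where the infimum is over the finite covers of $D$ by cubes with sides $\ell_i\ge\varepsilon$.
Clearly
\begin{equation}\label{eq:scale}
1\le H_h(D)\le H_\varepsilon(D)\le(h/\varepsilon)^{n-1}H_h(D),\qquad 0<\varepsilon\le h.
\end{equation}
As $\varepsilon\to0$, the number $\varepsilon^{n-1}H_\varepsilon(D)$ decreases to the infimum of $\sum_i\ell_i^{n-1}$ over all finite covers by cubes.
By compactness, this limit vanishes if and only if the Hausdorff measure ${\cal H}^{n-1}(D)$ is zero.

We identify $z\in\Z^k$ with the \emph{cell} $z+[-\frac12,\frac12]^k$.
A path is a finite sequence of cells in which consecutive cells share a facet.
The \emph{grid} is $\{0,\dots,N-1\}^k$, where $N$ is a power of $2$, and its \emph{blocks} are the grid and the cubes of cells obtained from it by repeated halving.
A subset $S$ of the grid is \emph{sparse} if $|S\cap Q|\le\ell^{k-1}$ for each block $Q$ of side $\ell$.
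The next result rests on a discrete form of the boxing inequality \cite{Gu60}.
We put $\kappa:=k2^{k+3}+1$.

\begin{proposition}\label{pr:link}
Let $V$ and $S$ be sparse sets of the same cardinality.
There are paths in the grid joining the cells of $V$ bijectively to those of $S$ such that every cell lies on at most $\kappa$ of them.
\end{proposition}
{\bf Proof.} For a subset $A$ of the grid, let $p(A)$ be the number of facets between $A$ and the rest of the grid.
Assume first that $|A|\le N^k/2$.
For each cell of $A$, take the largest block containing it in which $A$ has density greater than $1/2$, and then take the parent of this block.
The maximal parents are disjoint and cover $A$.
In each of them the density of $A$ belongs to $(2^{-k-1},1/2]$.

Let $Q$ be one of them, of side $\ell$.
Join each cell of $Q\cap A$ to each cell of $Q\setminus A$ by adjusting the coordinates in their natural order.
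There are at least $2^{-k-2}\ell^{2k}$ such paths, and at most $\ell^{k+1}$ of them cross a given facet in a given direction.
So at least $2^{-k-2}\ell^{k-1}$ of the facets counted by $p(A)$ are inside $Q$.
Summing over $Q$, we see that a sparse set has at most $2^{k+2}p(A)$ cells in $A$.

Applying this to $A$ or to its complement, we obtain for every $A$
$$|V\cap A|-|S\cap A|=|S\setminus A|-|V\setminus A|\le2^{k+2}p(A).$$
By the max-flow min-cut theorem, there is an integer flow with unit supplies on $V$, unit demands on $S$ and value at most $2^{k+2}$ on each facet.
Its decomposition into paths proves the claim.
\qed

\section{Complexity results}

From now on $n\ge2$, $C:=2B$, and $D\subseteq B$ is nonempty and compact.
We consider the quasiequilibrium problem
\begin{equation}\label{eq:qep}
\mbox{find } x\in K(x)\mbox{ such that } f(x,y)\ge0\mbox{ for all } y\in K(x)
\end{equation}
under the following assumptions:
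\begin{enumerate}
\item[i)] $K:C\rightrightarrows C$ is $3$-Lipschitz with nonempty compact convex values, and its fixed point set $\fix K$ equals $D$;
\item[ii)] $f:C\times C\to\R$ is $1$-Lipschitz in each variable and convex in the second one, and $f(x,x)=0$ for all $x$.
\end{enumerate}
Larger fixed Lipschitz constants would only affect the multiplicative constants below.
The map $F(x):=\{y\in C:f(x,y)<0\}$ has convex values and an open graph.
Hence \cite[Theorem 3.1 and Remark 3.2]{CaGiPa18} apply and give the following.
\vskip.3truecm
\noindent{\bf Location Theorem.}
\emph{\ Either $F(x)=\emptyset$ for some $x\in D$, and then $x$ solves (\ref{eq:qep}), or (\ref{eq:qep}) has a solution on $\partial D$.}
\vskip.3truecm
Let $0<\varepsilon\le1$.
A point $x\in C$ is a \emph{weak $\varepsilon$-solution} if $\dist(x,K(x))\le\varepsilon$ and $f(x,y)\ge-\varepsilon$ for all $y\in K(x)$.
It is an \emph{$\varepsilon$-solution} if in addition $x\in K(x)$.
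The Lipschitz conditions imply that
\begin{equation}\label{eq:stable}
\mbox{every point within $\varepsilon/4$ of a solution is a weak $\varepsilon$-solution.}
\end{equation}

A \emph{method} is given $D$ and $f$, so it knows both sets which appear in the Location Theorem.
It adaptively queries points $x\in C$, receives the whole sets $K(x)$, and finally returns one of the queried points.
Its cost is the largest number of queries it makes, all other computations being free.
A randomized method must succeed with probability at least $2/3$ on each instance.
Lower bounds in this model also hold for weaker queries, such as projections onto $K(x)$.
All our lower bounds use
$$f_0(x,y):=y_n-x_n,$$
for which $F(x)\ne\emptyset$ on $D$.

We begin with a finite search problem.
Let $d\ge1$, $V:=\{1,\dots,m\}^d$, $M:=m^d$ and $\beta:=24(d+1)+1$.
The \emph{stops} of a pair $(a,b)\in V\times V$ are the points
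$$w_i(a,b):=(b_1,\dots,b_i,a_{i+1},\dots,a_d),\qquad i=0,\dots,d.$$
Let $\Pi$ be the set of permutations $\pi$ of $V$ all of whose \emph{loads}
$$|\{a\in V:w_i(a,\pi(a))=z\}|,\qquad z\in V,\quad 0\le i\le d,$$
are at most $\beta$.
It contains the identity.

An \emph{input} is a pair $(\pi,s)\in\Pi\times V$.
The searcher is told $o:=\pi(s)$ and has to find $s$.
A \emph{question} is a point $z\in V$, and its answer is the set of all pairs $(a,\pi(a))$ with $a\ne s$ having $z$ as a stop.
An answer has at most $(d+1)\beta$ elements, and it reveals whether $z=s$.

Routing one coordinate at a time is classical \cite{VaBr81}, and the proof below is a switching argument in the spirit of the relational adversary method \cite{Aa06}.

\begin{proposition}\label{pr:search}
Let $M\ge8$.
A randomized searcher which asks at most $q$ questions and finds $s$ with probability at least $2/3$ on each input satisfies $q\ge M/(16(d+1)\beta)$.
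\end{proposition}
{\bf Proof.} Let $\omega=(\pi,s,t)$ be uniform in $\Pi\times V\times V$, and let $E$ be the event that the searcher succeeds on $(\pi,s)$.
Fixing its random choices, we may assume that it is deterministic and that $P(E)\ge2/3$.

Let $\pi'$ be obtained from $\pi$ by exchanging the values at $s$ and $t$.
Let $G$ be the event that $s\ne t$ and $\pi'\in\Pi$.
The exchange raises each load by at most $2$.
For fixed $\pi$ and $i$, at most $M/(\beta-1)$ points have load at least $\beta-1$, and each of the new stops $w_i(s,\pi(t))$ and $w_i(t,\pi(s))$ is uniform in $V$.
Therefore
$$1-P(G)\le\frac{2(d+1)}{\beta-1}+\frac1M=\frac1{12}+\frac1M.$$
The map $J(\pi,s,t):=(\pi',t,s)$ is an involution of $G$, and it preserves $o$.

Let $T$ be the event that $(t,\pi(t))$ occurs in an answer during the run on $(\pi,s)$.
This run does not depend on $t$, so $P(T)\le q(d+1)\beta/M$.
For $\omega\in G$, the answers to a question on the inputs $(\pi,s)$ and $(\pi',t)$ can differ only if the first contains $(t,\pi(t))$ or the second contains $(s,\pi'(s))$.
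So, if neither $\omega$ nor $J\omega$ belongs to $T$, the two runs coincide and at most one of them succeeds.
It follows that $2P(E\cap G)\le P(G)+2P(T)$, whence
$$\frac23\le P(E)\le\frac12+\frac1{24}+\frac1{2M}+\frac{q(d+1)\beta}{M}.$$
Since $M\ge8$, the claim follows.
\qed

Next we turn the inputs into vector fields.
The idea of encoding a hidden path in a field comes from \cite{HiPaVa89}, and paths with long jumps along coordinate lines are used in \cite{ChTe07}.
We encode bounded integer flows, so that crossings and closed loops are allowed.

Let $k=d+1$ and $m<N$, and identify $V$ with the sparse set $V\times\{0\}$ of the grid.
Suppose that for each $z\in V$ a path $\Gamma_z$ in the grid is given, from $z$ to a cell $e(z)$, and that each cell lies on at most $\kappa$ of these paths.
Define $u^o:\R^k\to\R^k$ by
$$u^o_i(x):=\max\{-1,\min\{1,o_i-x_i\}\},\qquad i=1,\dots,k.$$

\begin{proposition}\label{pr:field}
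There is $\Lambda\ge1$, depending only on $k$, such that to each input $(\pi,s)$ one can associate a $\Lambda$-Lipschitz map $u:\R^k\to\R^k$ with the following properties:
\begin{enumerate}
\item[\em i)] $\|u\|\le\Lambda$ everywhere, and $\|u\|\ge1/\Lambda$ outside the cell $e(s)$;
\item[\em ii)] $u=u^o$ on each cell which is neither in $V\times\{0,\dots,m\}$ nor on $\Gamma_s$;
\item[\em iii)] the restriction of $u$ to any given cell is determined by $o$ and by the answers to at most $\Lambda$ questions.
\end{enumerate}
\end{proposition}
{\bf Proof.} The \emph{route} of a pair $(a,b)$ with stops $w_0,\dots,w_d$ is the following path.
For $i=1,\dots,d$ it goes up from $(w_{i-1},0)$ to $(w_{i-1},a_i)$, then in the $i$th direction to $(w_i,a_i)$, and then down to $(w_i,0)$.
Send one unit of flow along the route of $(a,\pi(a))$ for each $a\ne s$, and one unit along $\Gamma_s$.
The routes of all the pairs $(a,\pi(a))$ form a circulation.
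Hence the net outflow of our flow is $\mathbf 1_o-\mathbf 1_{e(s)}$.

If a route visits the cell $(z,j)$, then one of its stops is either $z$ or a point obtained by replacing one coordinate of $z$ with $j$.
So $d+1$ questions reveal all the routes which carry flow through a given cell, and $\kappa$ more questions reveal the contribution of $\Gamma_s$.
In particular, the flow through a facet is bounded in terms of $k$.

The only zero of $u^o$ is the centre of the cell $o$.
The degree of $u^o$ is $(-1)^k$ on the boundary of this cell, and zero on the boundary of any other cell.
Whenever the net flow from a cell $Q$ to an adjacent cell $Q'$ is $j>0$, modify $u^o$ in the relative interior of their common facet so that the degree on $\partial Q$ changes by $-(-1)^kj$.
The degree on $\partial Q'$ then changes by $(-1)^kj$.
After these modifications the degree is zero on the boundary of each cell other than $e(s)$.

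On a cell with no modified facet we keep $u^o$.
On any other cell we take a Lipschitz extension of the boundary values, without zeros if the degree is zero, as the Hopf Theorem permits.
Up to translations, the number of restrictions of $u^o$ to cells and facets is bounded in terms of $k$, and so is the number of possible values of the flow.
We fix the modifications and the extensions once for each of these finitely many configurations.
This gives the uniform bounds and properties i)--iii).
\qed

When the grid is translated and rescaled to have cells of side $h$, we transport $u$ without changing its values.
Its Lipschitz constant becomes $\Lambda/h$.
We can now prove the first main result.

\begin{theorem}\label{th:content}
There are $c_1,c_2>0$, depending only on $n\ge2$, such that for each nonempty compact $D\subseteq B$ and each $\varepsilon\in(0,1]$:
\begin{enumerate}
\item[\em i)] a deterministic method finds a weak $\varepsilon$-solution at cost at most $c_2H_\varepsilon(D)$;
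\item[\em ii)] every randomized method which finds a weak $\varepsilon$-solution has cost at least $c_1H_\varepsilon(D)$, even if $f=f_0$ and the values of $K$ are segments or points.
\end{enumerate}
\end{theorem}
{\bf Proof.} In both parts $k=n$ and the grid fills the cube $\frac32B$, so that $h=3/N$.

i) We use bisection guided by the degree.
Choose $h\in(\varepsilon/8,\varepsilon/4]$.
The part of $\frac32B$ lying in a cube of side $\ell\ge h$ is covered by at most $2^n$ blocks of side at most $2\ell$.
Keeping only maximal blocks, we cover $D$ by blocks with disjoint interiors whose boundaries contain $O(H_\varepsilon(D))$ vertices of cells in total.
Query all these vertices.
Here and at each later step, stop if a weak $\varepsilon$-solution has been queried.

The solutions of (\ref{eq:qep}) are the fixed points of
$$R_K(x):=\operatorname{argmin}\{f(x,y):y\in K(x)\},$$
which is upper semicontinuous with nonempty compact convex values.
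The homotopy $I-tR_K$ shows that $I-R_K$ has degree one on $\inte C$.
If the method has not stopped, then by (\ref{eq:stable}) no solution lies on the boundary of one of the blocks.
So the degrees on their interiors add up to one.

These degrees are determined by the answers.
Indeed, let $K'$ give the same answers and put $K_t:=(1-t)K+tK'$.
Each $K_t$ is $3$-Lipschitz and agrees with $K$ at the queried points.
By (\ref{eq:stable}), which does not involve $D$, the homotopy $R_{K_t}$ has no fixed point on the boundaries of the blocks.

The method selects a block with nonzero degree, divides it into $2^n$ blocks, queries the vertices on their boundaries, and repeats.
A single cell with nonzero degree contains a solution, so its vertices are weak $\varepsilon$-solutions.
Hence the method stops.
If the first selected block is $\ell$ cells wide, the later steps cost $O(\sum_j(2^{-j}\ell)^{n-1})=O(\ell^{n-1})=O(H_\varepsilon(D))$.

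ii) Choose $h\in(3\Lambda^2\varepsilon,6\Lambda^2\varepsilon]$.
Every method has cost at least one, so we may assume that $H_\varepsilon(D)$ exceeds any given constant depending on $n$.
As $H_\varepsilon(D)\le(2/\varepsilon)^{n-1}$, we may assume in particular that $h\le1/10$.

As in the usual proof of Frostman's lemma, let $S$ be a maximal sparse set of cells meeting $D$.
By maximality, each cell meeting $D$ lies in a block which is $\ell$ cells wide and contains exactly $\ell^{n-1}$ cells of $S$, for some $\ell$.
The maximal blocks of this kind have no common cells and cover $D$.
Thus $H_h(D)\le|S|\le N^{n-1}$.

Put $m:=\lfloor|S|^{1/(n-1)}/12\rfloor$.
By (\ref{eq:scale}), $M=m^{n-1}$ is at least a constant multiple of $H_\varepsilon(D)$.
Since $m\le N/12$, the cells of $V\times\{0,\dots,m\}$ lie in $\{x_n\le-5/4+h\}$, and so at distance greater than $h$ from $D$.

Join $V$ to $M$ cells of $S$ by Proposition \ref{pr:link}.
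Let $\Gamma_z$ be the path from $z$, stopped at its first cell $e(z)$ whose distance from $D$ is at most $h$.
Choose $p_z\in D$ nearest to $e(z)$ and put $Q_z:=p_z+3hB$.
Then $e(z)\subseteq\inte Q_z$.
Since each cell lies on at most $\kappa$ paths, each point belongs to $O(1)$ of the cubes $Q_z$.

For an input $(\pi,s)$, let $u$ be given by Proposition \ref{pr:field}.
Put $\bar u:=u$ outside $Q_s$ and
$$\bar u(p_s+t(y-p_s)):=tu(y),\qquad y\in\partial Q_s,\quad t\in[0,1].$$
Then $\bar u$ is $3\Lambda/h$-Lipschitz and vanishes only at $p_s$.
Define
$$v:=\frac{h}{3\Lambda}\bar u,\qquad\varphi(x):=\min\{1,\dist(x,D)/h\},$$
$$K(x):=[x+\varphi(x)v(x),\,x+v(x)].$$
The map $v$ is $1$-Lipschitz and $\|v\|\le h/3$, so $K$ is $3$-Lipschitz and $K(x)\subseteq C$ for $x\in\frac32B$.
For the other points of $C$ we have $\bar u=u^o$.
Each coordinate of $x+v(x)$ then lies between the corresponding coordinates of $x$ and of the centre of $o$, and again $K(x)\subseteq C$.
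Finally, $x\in K(x)$ if and only if $\varphi(x)v(x)=0$.
Hence $\fix K=D$.

Let $x\notin Q_s$.
We distinguish two cases.
\begin{enumerate}
\item[a)] If $\dist(x,D)\ge h$, then $K(x)=\{x+v(x)\}$ and $\|v(x)\|\ge h/(3\Lambda^2)>\varepsilon$.
\item[b)] If $\dist(x,D)<h$, then Proposition \ref{pr:field} ii) gives $\bar u_n(x)=u^o_n(x)=-1$, so that $f_0(x,x+v(x))=-h/(3\Lambda)<-\varepsilon$.
\end{enumerate}
Thus all weak $\varepsilon$-solutions lie in $Q_s$.

A query at $x$ can be simulated with $O(1)$ questions.
One first asks whether $s=z$ for those $z$ with $x\in Q_z$, and then evaluates $u$ at one point.
Likewise, $O(1)$ questions identify $s$ once a weak $\varepsilon$-solution is known.
The conclusion follows from Proposition \ref{pr:search}.
\qed

The method in part i) uses only the inclusion $\fix K\subseteq D$.
Applied to $B$, it finds a weak $\varepsilon$-solution at cost $O(\varepsilon^{1-n})$ with no further knowledge of $\fix K$.
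The next result says when such knowledge helps.

\begin{corollary}\label{cor:measure}
For a given $D$, the optimal cost of a weak $\varepsilon$-solution is $o(\varepsilon^{1-n})$ as $\varepsilon\to0$ if ${\cal H}^{n-1}(\partial D)=0$.
Otherwise it has order $\varepsilon^{1-n}$.
\end{corollary}
{\bf Proof.} By Theorem \ref{th:content} and Section 2, the statement holds with $D$ in place of $\partial D$.
If $\inte D=\emptyset$, then $D=\partial D$.
Otherwise the projections of both sets onto a coordinate hyperplane have interior points, and both measures are positive.
\qed

\begin{remark}
The map $x\mapsto x+v(x)$ has its only fixed point in $D$, and $\|v\|>\varepsilon$ outside $Q_s$.
So the proof also covers $3$-Lipschitz functions $T:C\to C$ whose fixed points are known to lie in $D$.
The deterministic and the randomized cost of finding $x$ with $\|T(x)-x\|\le\varepsilon$ both have order $H_\varepsilon(D)$.
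When $D$ is a cube we recover, for fixed $n$, the orders found in \cite{ChDe08,ChTe07}.
\end{remark}

The constraint sets used above have no interior.
They are therefore excluded by \cite[Theorem 3.4]{CaGiPa18}, where $K(x)$ is required to have full dimension on $\partial D$.
We say that $K$ is \emph{$r$-solid} if every $K(x)$ contains a translate of $rB$.
The number $r$ is known to the method.

\begin{theorem}\label{th:radius}
Let $n\ge3$ and let $D$ be convex with $\theta B\subseteq D\subseteq B$, where $\theta>0$.
There are $c_0,c_1,c_2>0$, depending only on $n$ and $\theta$, such that the following holds for $r,\varepsilon\in(0,c_0]$ and
$$\Psi:=\min\{\varepsilon^{1-n},(r\varepsilon)^{2-n}\}.$$
\begin{enumerate}
\item[\em i)] A deterministic method finds an $\varepsilon$-solution of each $r$-solid instance at cost at most $c_2\Psi$.
\item[\em ii)] Every randomized method which finds an $\varepsilon$-solution of each $r$-solid instance has cost at least $c_1\Psi$, even if $f=f_0$ and $rB\subseteq K(x)$ for all $x$. This part does not need the convexity of $D$.
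\end{enumerate}
\end{theorem}
{\bf Proof.} i) If $F(x)=\emptyset$ for some $x\in D$, the method queries and returns this point.
Otherwise, by the Location Theorem and (\ref{eq:stable}), each $\varepsilon/4$-net of $\partial D$ contains an $\varepsilon$-solution.
This gives the cost $O(\varepsilon^{1-n})$.
It remains to reach the cost $O((r\varepsilon)^{2-n})$ when $r\ge\varepsilon^{1/(n-2)}$.

Since $F$ has open lower sections and nonempty convex values on $D$, a partition of unity gives a continuous selection $b$ of $F$ on $D$.
No query is needed for this.
The field $b-I$ has no zero in $D$, so its degree on $\partial D$ is zero.

Query an $r/12$-net of $\partial D$.
Its size is $O(r^{1-n})$, which is $O((r\varepsilon)^{2-n})$ because $r\ge\varepsilon$ and $n\ge3$.
If $y+rB\subseteq K(x')$ and $\|x-x'\|\le r/6$, then $y+\frac r2B\subseteq K(x)$ by (\ref{eq:cancel}).
Hence a partition of unity produces from the answers a continuous map $a$ with
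$$a(x)+\tfrac r2B\subseteq K(x),\qquad x\in\partial D.$$
By (\ref{eq:cancel}) again, $x\in\inte K(x)$ implies that all points near $x$ are fixed.
Therefore
\begin{equation}\label{eq:notint}
x\notin\inte K(x),\qquad x\in C\setminus\inte D.
\end{equation}
The construction of $a$, carried out on all of $C$, shows that $\inte K$ has a continuous selection $\bar a$.
By (\ref{eq:notint}), the field $\bar a-I$ has no zero on $C\setminus\inte D$, and on $\partial D$ it is linearly homotopic to $a-I$ without zeros.
On $\partial C$ it is homotopic to $-I$.
Thus $a-I$ has degree $(-1)^n$ on $\partial D$.

Put $\delta:=r\varepsilon/60$.
Divide each facet of $B$ dyadically, and carry the resulting blocks and cells to $\partial D$ by radial projection, which is a Lipschitz homeomorphism.
With $O(1/\delta)$ cells along each edge, the cells on $\partial D$ have diameter at most $\delta$.
Whenever a vertex $x'$ is queried, either it is an $\varepsilon$-solution and the method stops, or we choose $g(x')\in K(x')$ with $f(x',g(x'))<-\varepsilon$.
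Extend $g$ by multilinear interpolation, in the coordinates of $\partial B$, to each cell or face of a cell all of whose vertices have been queried.
Wherever $g$ is defined, convexity gives
$$f(x,g(x))\le-\varepsilon/2,\qquad\dist(g(x),K(x))\le3\delta.$$

We claim that the broken line from $a(x)$ through $g(x)$ to $b(x)$ avoids $x$.
Its second segment lies in $F(x)$, which does not contain $x$.
Suppose that $x=ta(x)+(1-t)g(x)$ with $t\in[0,1]$.
Then
$$0=f(x,x)\le4t-(1-t)\varepsilon/2,$$
so $t\ge\varepsilon/9$.
Moreover $x+\frac{tr}2B\subseteq K(x)+3\delta B$ and $tr/2>3\delta$.
By (\ref{eq:cancel}) this contradicts (\ref{eq:notint}).

Let $\sigma\subseteq\partial D$ be a block such that all vertices on its relative boundary $\partial\sigma$ have been queried.
Define a map without zeros on the boundary of $\sigma\times[0,1]$ as follows.
It equals $a(x)-x$ on $\sigma\times\{0\}$ and $b(x)-x$ on $\sigma\times\{1\}$.
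For $x\in\partial\sigma$ it follows the broken line translated by $-x$, passing through $g(x)-x$ at time $1/2$.
Let $\ind\sigma$ be its degree, with respect to a fixed orientation of $\partial D$.

The method knows this number.
Contributions of common faces cancel, so $\ind$ is additive under subdivision.
For the same reason, the sum of its values on the $2n$ largest blocks is, up to sign, the difference of the degrees of $a-I$ and $b-I$.
This difference is not zero.

The method queries the vertices on the relative boundaries of the largest blocks, selects a block with nonzero index, divides it, and repeats.
If all vertices of a cell have been queried without stopping, then $g$ is defined on the whole cell and its index is zero.
Hence the method stops.
As $n\ge3$, the cost of this phase is $O(\sum_j(2^{-j}/\delta)^{n-2})=O((r\varepsilon)^{2-n})$.

ii) We use Proposition \ref{pr:field} with $k=n-1\ge2$.
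Put $\rho:=2\Lambda r/\theta$.
Take $c_0$ so small that $\rho\Lambda\le1/4$ and $\varepsilon\le\theta/16$.
In particular $r':=r/\theta\le1/8$.
Let the grid fill $[-\frac14,\frac14]^k$, with cells of side $h=1/(2N)$ such that
$$8\varepsilon\rho\Lambda/\theta\le h<16\varepsilon\rho\Lambda/\theta.$$
Thus $N$ has order $1/(r\varepsilon)$.

Let $j$ be the least power of $2$ with $j^k\ge N$ and $jh\ge\varepsilon$, so that $j\le N$.
Let $S$ consist of the cells all of whose indices are multiples of $j$.
A block of side $\ell\le N$ contains at most $\max\{1,(\ell/j)^k\}\le\ell^{k-1}$ of them.
So $S$ is sparse, and
$$|S|=(N/j)^k\ge2^{-k}\min\{N^{k-1},(2\varepsilon)^{-k}\}.$$
Put $m:=\lfloor|S|^{1/(k-1)}/2\rfloor<N$.
For small $c_0$, the number $M=m^{k-1}$ is at least $8$ and at least a constant multiple of $\Psi$.
Let $\Gamma_z$ be paths joining $V$ to distinct cells $e(z)\in S$, as in Proposition \ref{pr:link}.

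Fix an input $(\pi,s)$ with field $u$.
For $\xi\in\R^k$, let $\zeta(\xi)$ be obtained by truncating each coordinate of $\xi+\rho u(\xi)$ to $[-\frac12,\frac12]$.
No truncation occurs on the grid.
Outside the grid $u=u^o$, and truncation can only increase the displacement of a coordinate.
Therefore
\begin{equation}\label{eq:move}
\|\zeta(\xi)-\xi\|\ge\rho/\Lambda=2r',\qquad\xi\notin e(s).
\end{equation}
Define
$$\lambda(\xi):=\min\Big\{2\varepsilon,\frac\theta8\dist(\xi,e(s))\Big\},\qquad
\xi(x):=\frac{(x_1,\dots,x_{n-1})}{\max\{\|x\|,\theta\}},$$
$$v(x):=\lambda(\xi(x))\,\big(\zeta(\xi(x)),-1\big),\qquad\varphi(x):=\tfrac13\dist(x,D),$$
and
$$K(x):=(1-\varphi(x))\conv\big(rB\cup\{x,x+v(x)\}\big)+\varphi(x)\,rB.$$
On $C$ we have $0\le\varphi\le2/3$, and clearly $rB\subseteq K(x)$.

The map $x\mapsto\xi(x)$ is $2/\theta$-Lipschitz.
The Lipschitz constant of the map $\xi\mapsto\lambda(\xi)(\zeta(\xi),-1)$ is at most
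$$\theta/8+2\varepsilon(1+\rho\Lambda/h)\le\theta/2.$$
Hence $v$ is $1$-Lipschitz, and $\|v\|\le2\varepsilon$.
The convex hull in the definition of $K$ is thus $2$-Lipschitz and contained in $(2+2\varepsilon)B$, so $K$ is $3$-Lipschitz.
If $\|x\|\le3/2$, this hull lies in $C$.
Otherwise $\varphi(x)\ge1/6$, and the points of $K(x)$ have norm at most $\frac56(2+2\varepsilon)+\frac r6\le2$.
In both cases $K(x)\subseteq C$.

Clearly $D\subseteq\fix K$.
Let $x\in C\setminus D$, so that $\|x\|>\theta>r$.
We show that the set $\{x-tv(x):t\ge0\}$ does not meet $rB$.
This is obvious if $v(x)=0$.
Otherwise $\xi:=\xi(x)\notin e(s)$.
Write $x/\|x\|=(\xi,\tau)$.
An intersection would give $t\ge0$ with
$$\|\xi-t\zeta(\xi)\|\le r',\qquad|\tau+t|\le r'.$$
Since $\|(\xi,\tau)\|=1$, one of the following cases occurs.
\begin{enumerate}
\item[a)] If $\tau=1$, the second inequality fails.
\item[b)] If $\|\xi\|=1$, then $t\le1+r'$ gives $\|\xi-t\zeta(\xi)\|\ge1-(1+r')/2>r'$.
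\item[c)] If $\tau=-1$, then $|t-1|\le r'$ gives $\|\xi-\zeta(\xi)\|\le3r'/2$, contrary to (\ref{eq:move}).
\end{enumerate}
By strict separation there is a linear functional $p$ with $p(v(x))\ge0$ and $p>p(x)$ on $rB$.
Since $\varphi(x)>0$, we get $p>p(x)$ on $K(x)$.
Thus $x\notin K(x)$, and $\fix K=D$.

For $x\in C$, let $Z(x)$ be the set of $z\in V$ with $\dist(\xi(x),e(z))\le16\varepsilon/\theta$.
The centres of the cells of $S$ are at mutual distance at least $\max\{\varepsilon,h\}$, so $|Z(x)|$ is bounded in terms of $n$ and $\theta$.
The set $K(x)$ is determined by $u(\xi(x))$ and by the answers to the questions $z\in Z(x)$.
Hence a query is simulated with $O(1)$ questions.

If $x$ is an $\varepsilon$-solution, then $x\in D$ and $x+v(x)\in K(x)$.
So $\lambda(\xi(x))\le\varepsilon$ and $s\in Z(x)$, and $O(1)$ further questions identify $s$.
Proposition \ref{pr:search} completes the proof.
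\qed

\begin{remark}
The instances in part ii) satisfy the assumptions of \cite[Theorem 3.4]{CaGiPa18}.
The two terms of $\Psi$ coincide at $r=\varepsilon^{1/(n-2)}$, and below this threshold an exhaustive search of $\partial D$ is optimal.
For $n\ge4$ this happens even though all constraint sets contain a common ball whose radius is much larger than $\varepsilon$.
\end{remark}

\section{Conclusions}

For Lipschitz quasiequilibrium problems on a cube, we have found the optimal number of evaluations of the constraint map when the bifunction and the fixed point set are known.
For weak $\varepsilon$-solutions, the location provided by \cite{CaGiPa18} lowers the order $\varepsilon^{1-n}$ exactly when the boundary of the fixed point set has zero $(n-1)$-dimensional measure.
For feasible $\varepsilon$-solutions, with $n\ge3$ and a convex body as fixed point set, uniformly solid constraints allow one to save one dimension and no more.

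The upper bounds count only queries, and we have not tracked the dependence of the constants on $n$.
We have also not determined the optimal cost of feasible $\varepsilon$-solutions for a general nonconvex fixed point set, nor its dependence on $r$ in the plane.

\end{document}
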